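# A Short Proof of the Andrews–Pollard Theorem for Strong Mixing Arrays

Claude

*Autonomous unpublished manuscript*

## Summary

This paper gives a short, self-contained proof of the stochastic equicontinuity theorem of Andrews & Pollard (1994). The theorem concerns strong mixing triangular arrays with polynomially decreasing coefficients, and uniformly bounded classes of functions that satisfy a matching bracketing condition. Its main ingredient is a bound for the $Q$th moment of a sum, originally proved by induction and a count of $Q$-tuples of indices. Here convexity reduces the moment to a sum over pairs, and each pair needs one covariance bound. The same argument covers every real $Q\ge2$ and a somewhat weaker mixing condition.

*Key words:* Bracketing; Empirical process; Moment inequality; Stochastic equicontinuity; Strong mixing.

## 1 Introduction

The theorem of Andrews & Pollard (1994) is a standard route to functional central limit theorems for dependent observations that need not be stationary. It concerns the empirical process

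$$
\nu_n f=n^{-1/2}\sum_{i=1}^n\bigl(f(\xi_{ni})-\mathbb Pf(\xi_{ni})\bigr)
$$

of a strong mixing array $\{\xi_{ni}\}$, indexed by a uniformly bounded class $\mathcal F$. If the mixing coefficients decrease fast enough to offset the growth of the bracketing numbers, then $\nu_n$ is stochastically equicontinuous in an $\mathcal L^Q$ sense.

The whole difficulty caused by dependence lies in bounding $\|\nu_nh\|_Q$ for a bounded function $h$ with small variance. Andrews & Pollard use a method that goes back to Doukhan & Portal (1983). They expand an even power of the sum, split each product at the largest gap between its indices, count the configurations of indices, and argue by induction on the number of factors. The extension by Mohr (2020) follows the same plan. Ben Hariz (2005) starts instead from a Rosenthal-type inequality. For strong mixing, Rio (2000, Chapter 6) obtains such an inequality through blocking, coupling and a Fuk–Nagaev bound.

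None of those steps is needed. Convexity bounds $|Z_1+\dots+Z_n|^Q$ by a weighted sum of products $Z_iZ_j$. Each weight is dominated by a variable determined well before time $i$, so the sum can be estimated much as a variance would be. The remainder of the proof is a standard chaining argument, arranged here around one pathwise inequality.

Section 2 states the theorem and checks that it contains the original. Section 3 deduces it from the moment bound, which is proved in the Appendix. These two proofs use no outside result on mixing or on empirical processes. Section 4 gives an application, and Section 5 describes what is borrowed from earlier work.

## 2 Definitions and Statement of Results

Let $\{\xi_{ni}:1\le i\le n,\ n\ge1\}$ be random elements of a measurable space. All functions on that space are taken to be real-valued and measurable. The symbol $\mathbb P$ denotes both probability and expectation, and $\|X\|_p=(\mathbb P|X|^p)^{1/p}$. Outer expectations are understood for suprema that are not measurable.

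For $d\ge1$ the strong mixing coefficient is

$$
\alpha(d)=\sup|\mathbb P(A\cap B)-\mathbb PA\,\mathbb PB|,
$$

the supremum running over all $n$ and $i$, all $A\in\sigma(\xi_{nj}:j\le i)$ and all $B\in\sigma(\xi_{nj}:j\ge i+d)$. It is nonincreasing in $d$. Distances between functions are measured by the seminorm $\rho(h)=\sup_{n,i}\|h(\xi_{ni})\|_2$.

**Definition 2.1.** For $x>0$, the bracketing number $N(x)$ of a class $\mathcal F$ is the least number of pairs $(f_i,b_i)$, with $f_i\in\mathcal F$ and $\rho(b_i)\le x$, such that every $f\in\mathcal F$ satisfies $|f-f_i|\le b_i$ for some $i$.

**Theorem 2.2.** *Let $Q\ge2$ and $0<\kappa<1$ be real numbers. Suppose that*

$$
\alpha(d)=O\bigl(d^{-(Q-1)/\kappa}\bigr),\tag{2.1}
$$

*and that $\mathcal F$ is a uniformly bounded class with*

$$
\int_0^1x^{-\kappa}N(x)^{1/Q}\,dx<\infty.\tag{2.2}
$$

*Then to every $\epsilon>0$ there corresponds a $\delta>0$ for which*

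$$
\limsup_{n\to\infty}\Bigl\|\sup_{f,g\in\mathcal F,\ \rho(f-g)<\delta}|\nu_nf-\nu_ng|\Bigr\|_Q<\epsilon .
$$

Theorem 2.2 of Andrews & Pollard (1994) reaches this conclusion for a uniformly bounded class when $Q\ge2$ is an even integer and, for some $\gamma>0$,

$$
\sum_{d\ge1}d^{Q-2}\alpha(d)^{\gamma/(Q+\gamma)}<\infty
\qquad\text{and}\qquad
\int_0^1x^{-\gamma/(2+\gamma)}N(x)^{1/Q}\,dx<\infty .
$$

To recover it, take $\kappa=\gamma/(Q+\gamma)$. Monotonicity of $\alpha$ gives

$$
\frac{d^{Q-1}}{Q-1}\,\alpha(d)^\kappa\le\sum_{j=1}^dj^{Q-2}\alpha(j)^\kappa=O(1),
$$

which is (2.1). Condition (2.2) holds because $\kappa\le\gamma/(2+\gamma)$.

**Corollary 2.3 (Functional Central Limit Theorem).** *Assume the conditions of Theorem 2.2, and suppose that the finite-dimensional distributions of $\nu_n$ have normal limits. Then $\nu_n$ converges in distribution, under the supremum norm on $\mathcal F$, to a Gaussian process with uniformly $\rho$-continuous paths.*

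The corollary follows from the usual criterion (Pollard 1990, Theorem 10.2). For bounded processes on a totally bounded index set, finite-dimensional convergence and stochastic equicontinuity in probability together give convergence to a limit with uniformly continuous paths. Here total boundedness comes from (2.2), and equicontinuity from Theorem 2.2 and Markov's inequality.

## 3 Proof of Theorem 2.2

Mixing enters only through the following bound, whose proof is in the Appendix.

**Lemma 3.1.** *Suppose (2.1) holds, with $Q\ge2$ and $0<\kappa<1$. There is a constant $K$, depending only on $Q$, $\kappa$ and the mixing coefficients, such that*

$$
\|\nu_nh\|_Q\le K\max\bigl(\rho(h),n^{-1/2}\bigr)^{1-\kappa}
$$

*for every $n$ and every function $h$ with $|h|\le\frac12$.*

Rescale $\mathcal F$ so that $|f|\le\frac14$ for all its members, and replace each bounding function $b$ by $\min(|b|,\frac12)$. The lemma then applies to all bounding functions and to all differences $f-g$.

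Fix $0<\eta<1$ and put $K_\eta=K\eta^{\kappa-1}$. Let $\mathcal H$ be a finite set of functions with $|h|\le\frac12$ and $\rho(h)\le r$. Bounding a maximum of $Q$th powers by their sum, we obtain

$$
\Bigl\|\max_{h\in\mathcal H}|\nu_nh|\Bigr\|_Q\le K_\eta\,|\mathcal H|^{1/Q}\,r^{1-\kappa}
\qquad\text{provided } r\ge\eta n^{-1/2}.\tag{3.1}
$$

For $j\ge1$ write $N_j=N(2^{-j})$, and let $\mathcal F_j$ and $\mathcal B_j$ be the corresponding sets of approximating and bounding functions. Choose maps $\pi_j:\mathcal F\to\mathcal F_j$ such that each $|f-\pi_jf|$ is dominated by a member of $\mathcal B_j$. The numbers

$$
t_j=N_j^{1/Q}\,2^{(1-j)(1-\kappa)}
$$

are summable, because $t_j$ is at most four times the part of the integral (2.2) over $[2^{-j-1},2^{-j}]$. Choose first $k\ge1$ and then $\delta>0$ so that

$$
K_\eta\sum_{j>k}t_j\le\eta
\qquad\text{and}\qquad
K_\eta N_k^{2/Q}\delta^{1-\kappa}\le\eta.\tag{3.2}
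$$

From now on, $n$ is any integer large enough that $\eta n^{-1/2}<\min(\delta,2^{-k})$.

**Reduction to a finite class.** Let $\ell$ be the least integer with $2^{-\ell}\le\eta n^{-1/2}$. Then $\ell>k$. Define

$$
\pi=\pi_k\circ\pi_{k+1}\circ\dots\circ\pi_\ell:\ \mathcal F\to\mathcal F_k .
$$

Whenever $|h|\le b$,

$$
|\nu_nh|\le n^{-1/2}\sum_{i=1}^n\bigl(b(\xi_{ni})+\mathbb Pb(\xi_{ni})\bigr)\le\nu_nb+2n^{1/2}\rho(b).
$$

Apply this to $h=f-\pi_\ell f$, and then follow the remaining maps from $\pi_\ell f$ to $\pi f$. For every $f\in\mathcal F$,

$$
|\nu_n(f-\pi f)|\le R:=2\eta+\max_{b\in\mathcal B_\ell}|\nu_nb|+\sum_{j=k+1}^{\ell}\max_{g\in\mathcal F_j}|\nu_n(g-\pi_{j-1}g)| .
$$

Since $2^{1-j}>\eta n^{-1/2}$ for $j\le\ell$, inequality (3.1) applies to the first maximum with $r=2^{1-\ell}$, and to the $j$th summand with $r=2^{1-j}$. By (3.2),

$$
\|R\|_Q\le2\eta+K_\eta t_\ell+K_\eta\sum_{j=k+1}^\ell t_j\le4\eta .
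$$

**Comparison of pairs.** Sort the pairs $(f,g)$ with $\rho(f-g)<\delta$ according to the value of $(\pi f,\pi g)$. There are at most $N_k^2$ nonempty classes. Pick one pair $(f',g')$ from each; the choice is not random. If $(f,g)$ is in the class of $(f',g')$, then $|\nu_n(f-f')|\le2R$ and $|\nu_n(g-g')|\le2R$. Hence

$$
\sup_{\rho(f-g)<\delta}|\nu_n(f-g)|\le4R+\max_{(f',g')}|\nu_n(f'-g')| .
$$

The right-hand side is measurable. By (3.1) with $r=\delta$, and (3.2), its $\mathcal L^Q$ norm is at most $17\eta$. Taking $\eta<\epsilon/17$ completes the proof. $\square$

## 4 An Application to Polynomial Bracketing Numbers

Allowing real $Q$ makes the hypotheses easy to check. Let $\mathcal F$ be uniformly bounded, with $N(x)=O(x^{-\beta})$ for some $\beta\ge1$, and suppose that

$$
\alpha(d)=O(d^{-\lambda})\qquad\text{for some }\lambda>4\beta-2 .
$$

Take $\kappa=\frac12$ and $Q=1+\lambda/2$. Then (2.1) holds, and so does (2.2), because $Q>2\beta$. No optimality is claimed for this choice.

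Now let $\hat f_n$ be random members of $\mathcal F$ with $\rho(\hat f_n-f_0)\to0$ in probability, for some $f_0\in\mathcal F$. They might arise by substituting a consistent estimator into a parametric family. With $\epsilon$ and $\delta$ as in Theorem 2.2, the event $\rho(\hat f_n-f_0)<\delta$ has probability tending to one. Markov's inequality therefore gives

$$
\limsup_{n\to\infty}\mathbb P^*\{|\nu_n\hat f_n-\nu_nf_0|>t\}\le(\epsilon/t)^Q\qquad\text{for each }t>0,
$$

where $\mathbb P^*$ is outer probability. As $\epsilon$ is arbitrary, $\nu_n\hat f_n=\nu_nf_0+o_p(1)$. This is the step needed for the asymptotic normality argument in Section 4 of Andrews & Pollard (1994).

## 5 Overview and Extensions

The ideas in Section 3 are known. The maximal inequality (3.1) is Pisier's (1983), and the use of brackets at the finest level follows Andrews & Pollard. The selection of representative pairs is a form of an argument of Ledoux & Talagrand (1991, Section 11.1); see also van der Vaart & Wellner (1996, Theorem 2.2.4). Stopping the chain at $\eta n^{-1/2}$ merely allows the brackets and the links to be estimated together.

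The simplification that matters is the proof of Lemma 3.1, which combines two devices. The first is to telescope $|S_n|^Q$ along the partial sums $S_i=Z_1+\dots+Z_i$. Rio (2000, Chapter 2) and Dedecker & Doukhan (2003) used this to prove inequalities of Marcinkiewicz–Zygmund type. Their bounds involve $\|Z_i\|_Q$, which can be of order $r^{2/Q}$ for a bounded variable with standard deviation $r$. In general that is too large for the lemma.

The second device is to replace a partial sum by an earlier one, as in the Lindeberg method for dependent variables (Rio 1995). Here it separates the weight from $Z_iZ_j$ before Hölder's inequality is used, so that only second moments of the summands appear. One fixed lag suffices, and the result is a single inequality for $\max_k\|S_k\|_Q$ that can be solved directly. Neither device is new, but we have not found this short combination in the literature.

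The contribution is thus the proof, rather than the moment bound or the mixing rate. More refined Rosenthal inequalities with real exponents are given by Rio (2000, 2009), Merlevède & Peligrad (2013) and Dedecker & Merlevède (2016, 2017). For even $Q$, the mixing condition of Mohr (2020) already has the same polynomial threshold as (2.1).

The Appendix uses mixing only between the past and a function of at most two later observations. Theorem 2.2 therefore remains true, whatever the value of $Q$, if the events $B$ in the definition of $\alpha(d)$ are restricted to those determined by at most two observations. Coefficients of a similar kind appear, for stationary sequences, in the two papers of Dedecker & Merlevède.

Boundedness of the summands is used in the second device, and unbounded classes are not treated here. For those, and for sequential processes, see Ben Hariz (2005), Mohr (2020) and Scholze & Steland (2024). Dedecker, Kroll, Merlevède & Wendler (2026) allow much larger classes when the sequence is stationary and mixes geometrically. Their limit theorem does not cover the arrays or the polynomial rates considered here.

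## Appendix: Proof of Lemma 3.1

The letter $C$ denotes constants that depend only on $Q$, $\kappa$ and the mixing coefficients. Let $q=Q/(Q-2)$ be the exponent conjugate to $Q/2$. When $Q=2$, read $q=\infty$ and $x^0=1$. Put

$$
a=\frac{2(Q-1)}{Q\kappa}>1,
$$

so that (2.1) reads $\alpha(d)^{2/Q}\le Cd^{-a}$.

**A covariance bound.** We need one classical inequality (compare Hall & Heyde 1980, Appendix III). Let $X$ be bounded and measurable for $\mathcal A=\sigma(\xi_{nj}:j\le i)$. Let $Y$ be measurable for $\sigma(\xi_{nj}:j\ge i+d)$, with $d\ge1$ and $|Y|\le1$. Then

$$
|\mathbb P(XY)|\le\|X\|_q\bigl(|\mathbb PY|+Cd^{-a}\bigr).\tag{A.1}
$$

To check this, put $V=\mathbb P(Y\mid\mathcal A)-\mathbb PY$ and $U=\operatorname{sgn}V$. Then

$$
\mathbb P|V|=\operatorname{cov}(U,Y)=\int_{-1}^1\!\int_{-1}^1\operatorname{cov}\bigl(1_{\{U>s\}},1_{\{Y>t\}}\bigr)\,ds\,dt\le4\alpha(d).
$$

Since $|V|\le2$, it follows that $\|V\|_{Q/2}\le C\alpha(d)^{2/Q}\le Cd^{-a}$. Now apply Hölder's inequality to $\mathbb P(XY)=\mathbb PX\,\mathbb PY+\mathbb P(XV)$.

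**Reduction to pairs.** Fix $n$ and $h$, and let $r=\max(\rho(h),n^{-1/2})\le1$. The variables $Z_i=h(\xi_{ni})-\mathbb Ph(\xi_{ni})$ have mean zero, with $|Z_i|\le1$ and $\|Z_i\|_2\le r$. Write $S_k=Z_1+\dots+Z_k$, with $S_k=0$ for $k\le0$, and set

$$
M=\max_{k\le n}\|S_k\|_Q,\qquad m=\lceil r^{-2/a}\rceil .
$$

The lag $m$ satisfies $m^{-a}\le r^2$ and $m^{1-1/Q}\le2r^{-\kappa}$.

Let $\phi(x)=|x|^Q$ and $D_i=\phi'(S_i)-\phi'(S_{i-1})$. By convexity,

$$
\phi(S_j)-\phi(S_{j-1})\le\phi'(S_j)Z_j=\sum_{i=1}^jD_iZ_j .
$$

Sum over $j\le k$, take expectations, and maximize over $k$:

$$
M^Q\le\sum_{1\le i\le j\le n}|\mathbb P(D_iZ_j)|.\tag{A.2}
$$

Both $S_i$ and $S_{i-1}$ lie within $m$ of $S_{i-m}$. The mean value theorem therefore gives

$$
|D_i|\le Q^2\,W_i\,|Z_i|,\qquad\text{where } W_i=(|S_{i-m}|+m)^{Q-2},
$$

and Minkowski's inequality gives $\|W_i\|_q\le(M+m)^{Q-2}$.

**Estimation of the pairs.** If $j-i\ge m$, use the gap between $i$ and $j$. Inequality (A.1) with $X=D_i$ and $Y=Z_j$ gives

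$$
|\mathbb P(D_iZ_j)|\le C(M+m)^{Q-2}(j-i)^{-a}.
$$

If $0\le j-i<m$, use the gap between $i-m$ and $i$. Take $X=W_i$, which is constant when $i\le m$, and $Y=|Z_iZ_j|$, for which $\mathbb PY\le r^2$. Then (A.1) gives

$$
|\mathbb P(D_iZ_j)|\le Q^2\,\mathbb P\bigl(W_i|Z_iZ_j|\bigr)\le C(M+m)^{Q-2}(r^2+m^{-a}).
$$

For each $i$ there are at most $m$ terms of the second kind. Also $m^{-a}\le r^2$ and $\sum_{d\ge m}d^{-a}\le Cm^{1-a}\le Cmr^2$. Thus (A.2) yields

$$
M^Q\le C(M+m)^{Q-2}\,m\,nr^2.\tag{A.3}
$$

If $M\ge m$, then (A.3) gives $M\le Cm^{1/2}(nr^2)^{1/2}$. If $M<m$, it gives $M\le Cm^{1-1/Q}(nr^2)^{1/Q}$. Since $m\ge1$, $nr^2\ge1$ and $Q\ge2$, in either case

$$
\|\nu_nh\|_Q\le n^{-1/2}M\le Cm^{1-1/Q}\,r\le Cr^{1-\kappa}.\qquad\square
$$

## Résumé

On donne une preuve courte du théorème d'équicontinuité stochastique d'Andrews et Pollard, pour des tableaux triangulaires fortement mélangeants à vitesse polynomiale et des classes uniformément bornées vérifiant une condition de crochets adaptée. Un argument de convexité et une inégalité de covariance remplacent le calcul combinatoire des moments. La preuve vaut pour tout exposant réel $Q\ge2$.
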